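# Complementarity Functions and Quadratically Convergent Newton Methods on Homogeneous Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the Fischer-Burmeister function is strongly semismooth on every Euclidean Jordan algebra, answering a question of Kong, Tunçel and Xiu. We then show that a homogeneous cone has a strongly semismooth complementarity function with a local error bound only if it is symmetric. Our main result is that quadratic convergence nevertheless survives on every homogeneous cone, because the barrier-smoothed projection becomes real analytic after one rescaling. For monotone problems of class $C^2$, a smoothing Newton method converges locally Q-quadratically at any isolated solution with a Lipschitzian error bound. Neither strict complementarity nor strong regularity is assumed. For data of class $C^{m+1}$, a variant that uses one Newton matrix per iteration has Q-order $m+1$.

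**Key words:** *Fischer-Burmeister function, homogeneous cone, strong semismoothness, smoothing Newton method*

**Mathematics Subject Classification:** *90C33, 65K05, 49J52, 17C50*

## 1 Introduction

The Fischer-Burmeister (FB) function $a+b-\sqrt{a^2+b^2}$ vanishes exactly at the complementary pairs of nonnegative numbers. It is strongly semismooth, and this allows Newton's method to converge quadratically at solutions that are not strictly complementary [19].

Let $K$ be a closed, convex, pointed cone with nonempty interior in a Euclidean space $\mathbb E$. Let $K^*$ be its dual, let $\Pi$ be the metric projection onto $K$, and put
$$\mathcal C(K):=\{(x,y)\in K\times K^*:\langle x,y\rangle=0\}.$$
The *complementarity problem* for a map $f:\mathbb E\to\mathbb E$ asks for $x$ with
$$(x,f(x))\in\mathcal C(K),\qquad\text{equivalently,}\qquad R(x):=x-\Pi(x-f(x))=0.\tag{1.1}$$
A *C-function* is a map $\Phi:\mathbb E\times\mathbb E\to\mathbb E$ whose zero set is $\mathcal C(K)$. We call it *regular* if it is locally Lipschitz and each point of $\mathcal C(K)$ has a neighborhood on which $\operatorname{dist}(\cdot,\mathcal C(K))\le c\|\Phi(\cdot)\|$ for some $c$. The natural residual $x-\Pi(x-y)$ is always regular.

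When $K$ is the cone of squares of a Euclidean Jordan algebra, that is, a symmetric cone,
$$\Phi_{FB}(x,y):=x+y-(x^2+y^2)^{1/2}\tag{1.2}$$
is a C-function [11]. Kong, Tunçel and Xiu [16] proved that $\Phi_{FB}$ and the gradient of its squared norm are Lipschitz, and asked whether $\Phi_{FB}$ is strongly semismooth. Sun and Sun [23] had shown this for semidefinite and second-order cones. Chang, Chen and Pan [3] treated complex and quaternionic Hermitian matrices by embedding them in real symmetric matrices. The exceptional algebra has no such embedding.

The next class of cones is that of *homogeneous* cones, whose linear automorphisms act transitively on the interior. The projection onto a symmetric cone is strongly semismooth [24], and Chen, Ma and Sun [4] ask whether this holds for every homogeneous cone. Chua and Hien [5] obtained superlinear convergence over general definable sets by barrier smoothing, but not a quadratic rate. This leads to the following question.

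> Which homogeneous cones have a strongly semismooth regular C-function, and can Newton's method converge quadratically on those that have none?

We show that such a function exists exactly when the cone is linearly isomorphic to a symmetric cone, and that $\Phi_{FB}$ is then one of them. This answers the question of [16] affirmatively and that of [4] negatively.

The second half of the question has a positive answer on *every* homogeneous cone. Let $F$ be one of the barriers (2.2), and consider the iteration
$$\tau=\|R(x)\|,\qquad u=\arg\min_{w}\Big\{\tfrac12\|w-x+f(x)\|^2+\tau^2F(w)\Big\},\qquad W=\tau^2\nabla^2F(u),$$
$$x^+=x-(f'(x)+W)^{-1}(f(x)+Wx).\tag{1.3}$$
Suppose that $f$ is $C^2$, that $f'(x^*)$ is positive semidefinite at a solution $x^*$, and that $\|x-x^*\|=O(\|R(x)\|)$ near $x^*$. We prove that $\|x^+-x^*\|=O(\|x-x^*\|^2)$. This follows from an analyticity theorem for the smoothed projection, which also yields methods of any order for smoother $f$.

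Barrier smoothing is due to Chua and Li [6], and linearizing in the smoothing parameter goes back to Qi, Sun and Zhou [20]. High-order extrapolation in the square root of the barrier parameter was used for linear complementarity problems by Stoer, Wechs and Mizuno [22]. The scaling in Section 5 is the one with which da Cruz Neto, Ferreira and Monteiro [7] showed that certain degenerate semidefinite central paths are analytic in the fourth root of that parameter. We combine it with a reflection of the cone, which cancels all odd powers of the fourth root. This cancellation gives the quadratic rate.

Section 2 collects preliminaries. Section 3 treats the FB function, and Section 4 shows that symmetry is necessary. Section 5 proves the analyticity theorem, which is applied to Newton's method in Section 6. Section 7 closes with some remarks and an open question.

## 2 Preliminaries

Let $0<\rho\le1$. A locally Lipschitz map $\Phi$ is *$\rho$-order semismooth* at $\omega$ if it is directionally differentiable there and
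$$\Phi(\omega+h)-\Phi(\omega)-Vh=O(\|h\|^{1+\rho})$$
for all $V$ in the Clarke Jacobian $\partial\Phi(\omega+h)$. For $\rho=1$ it is called *strongly semismooth*. By [19], $\rho$-order semismoothness implies
$$\Phi(\omega+h)=\Phi(\omega)+\Phi'(\omega;h)+O(\|h\|^{1+\rho}).\tag{2.1}$$

We use a matrix model of homogeneous cones. Let $N=N_1+\dots+N_r$. For $1\le k<l\le r$, let $\mathcal V_{lk}\subset\mathbb R^{N_l\times N_k}$ be subspaces such that

- (V1) $AB\in\mathcal V_{li}$ for $A\in\mathcal V_{lk}$, $B\in\mathcal V_{ki}$, $i<k<l$;
- (V2) $AB^T\in\mathcal V_{lk}$ for $A\in\mathcal V_{li}$, $B\in\mathcal V_{ki}$, $i<k<l$;
- (V3) $AA^T\in\mathbb RI$ for $A\in\mathcal V_{lk}$.

We equip $\mathcal V_{lk}$ with the inner product $(A|B):=\operatorname{tr}(AB^T)/N_l$, so that $AA^T=(A|A)I$, and we write $n_{lk}:=\dim\mathcal V_{lk}$.

Let $\mathcal M$ be the space of symmetric block matrices $X$ with $X_{ll}=x_lI$ and $X_{lk}\in\mathcal V_{lk}$, with the trace inner product. Put $K_{\mathcal M}:=\{X\in\mathcal M:X\succeq0\}$. Let $\mathcal T$ be the set of block lower triangular matrices $T$ with $T_{ll}=t_lI$, $t_l>0$, and $T_{lk}\in\mathcal V_{lk}$.

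**Theorem 2.1** (Ishi [14]; see [12, Section 3.1])**.** *The set $\mathcal T$ is a group. It acts linearly on $\mathcal M$ by $X\mapsto TXT^T$, and simply transitively on $\operatorname{int}K_{\mathcal M}$. Every homogeneous cone is linearly isomorphic to some $K_{\mathcal M}$.*

**Theorem 2.2** (Vinberg [25])**.** *If all the $n_{lk}$ equal the same positive number, then $K_{\mathcal M}$ is linearly isomorphic to a symmetric cone.*

If $\pi$ is the orthogonal projection onto $\mathcal M$, then $K_{\mathcal M}^*=\{\pi(Y):Y\succeq0\}$. If $g:\mathcal M\to\mathbb E$ is an isomorphism with $gK_{\mathcal M}=K$, then $(u,v)\mapsto(gu,g^{-*}v)$ preserves $\langle u,v\rangle$ and maps $\mathcal C(K_{\mathcal M})$ onto $\mathcal C(K)$. Here $g^{-*}$ is the inverse of the adjoint.

For $\alpha\subset\{1,\dots,r\}$, let $e_\alpha$ be the block diagonal matrix with identity blocks on $\alpha$ and zeros elsewhere. Given a partition $\alpha,\beta,\gamma$ of the indices, $X_{\alpha\beta}$ denotes $X$ with all blocks set to zero except those with one index in $\alpha$ and the other in $\beta$. The other five parts of $X$ are defined in the same way.

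**Lemma 2.3.** *For each $(x,y)\in\mathcal C(K_{\mathcal M})$ there are $T\in\mathcal T$ and disjoint sets $\alpha,\gamma$ with $TxT^T=e_\alpha$ and $\pi(T^{-T}yT^{-1})=e_\gamma$.*

*Proof.* A zero diagonal block of a positive semidefinite matrix lies in a zero block row. Hence block Gaussian elimination, whose elementary matrices belong to $\mathcal T$, reduces $x$ to some $e_\alpha$. Write the transformed $y$ as $\pi(Y)$ with $Y\succeq0$. If $y_j=0$, then block row $j$ of $Y$ vanishes, and so does that of $y$. This applies to every $j\in\alpha$, since $\langle e_\alpha,y\rangle=0$.

Now take $j=r,r-1,\dots,1$ in turn. If $y_j>0$, let $A$ have blocks $A_{ji}=-y_{ji}/y_j$ for $i<j$ and no others. Put $S=I+A$ and replace $y$ by $\pi(S^TyS)$. This clears the off-diagonal blocks of row $j$ and leaves the later rows unchanged. Also $S^{-1}e_\alpha S^{-T}=e_\alpha$, because $Ae_\alpha=0$. At the end $y$ is diagonal, and a diagonal scaling finishes the proof. □

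Fix weights $s_1,\dots,s_r>0$, put $\nu:=\sum_ls_l$, and define
$$F(TT^T):=-\sum_{l=1}^rs_l\log t_l^2,\qquad T\in\mathcal T.\tag{2.2}$$
The choice $s_l=N_l$ gives $-\log\det$, and $s_l=1$ gives the optimal barrier of Güler and Tunçel [13].

The function $F$ is analytic on $\operatorname{int}K_{\mathcal M}$, tends to $+\infty$ at the boundary, and satisfies $F(X)\ge-\nu\log\operatorname{tr}X$. The action of an element of $\mathcal T$ changes it by a constant. Expanding the Cholesky pivots of $I+\varepsilon X$ shows that $-\nabla F(I)$ is a positive diagonal matrix and that
$$\nabla^2F(I)[X,X]=\sum_ls_l\Big(x_l^2+2\sum_{k<l}(X_{lk}|X_{lk})\Big).$$
By invariance, $\nabla^2F\succ0$ and $-\nabla F\in K_{\mathcal M}^*$ everywhere. We carry $F$ over to $K=gK_{\mathcal M}$ and keep its name.

For $\tau>0$, the *smoothed projection* is
$$P_\tau(z):=\arg\min_u\{\tfrac12\|u-z\|^2+\tau^2F(u)\}.$$
Thus $u=P_\tau(z)$ if and only if $u\in\operatorname{int}K$ and $z=u-v$ with $v=-\tau^2\nabla F(u)$. The map $P_\tau(z)$ is analytic in $(z,\tau)$ and nonexpansive in $z$. With $W=\tau^2\nabla^2F(u)$, logarithmic homogeneity and implicit differentiation give
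$$Wu=v,\qquad\langle u,v\rangle=\nu\tau^2,\qquad\partial_zP_\tau=(I+W)^{-1},\qquad\tau\,\partial_\tau P_\tau=2(I+W)^{-1}v.\tag{2.3}$$
For $u_1=\Pi(z)$ and $v_1=u_1-z\in K^*$ we have $\|u-u_1\|^2=\langle u-u_1,v-v_1\rangle\le\langle u,v\rangle$. Therefore
$$\|P_\tau(z)-\Pi(z)\|\le\sqrt\nu\,\tau.\tag{2.4}$$

## 3 Strong Semismoothness of the FB Function

In this section $\mathcal J$ is a Euclidean Jordan algebra with unit $e$, trace inner product and cone of squares $K$. We write $\mathcal L(x)y=x\circ y$ and use the spectral and Peirce decompositions [8]. The result concerns square roots in general.

**Theorem 3.1.** *Let $O\subset\mathbb R^n$ be open and let $A:O\to K$ be of class $C^4$. Then $A^{1/2}$ is strongly semismooth on $O$. In particular, $\Phi_{FB}$ is strongly semismooth on $\mathcal J\times\mathcal J$.*

The smoothness exponent 4 cannot be lowered, as $A(t)=|t|^a$ with $2<a<4$ shows. We need a Jordan version of a theorem of Freidlin [9] and Phillips and Sarason [18], which rests on Glaeser's inequality [10].

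**Lemma 3.2.** *If $d:O\to K$ is of class $C^2$, then $d^{1/2}$ is locally Lipschitz.*

*Proof.* We work on a closed ball in $O$. Primes denote derivatives along a unit vector. For $k\in K$ with $\|k\|\le2$, the function $\varphi=\langle k,d\rangle$ is nonnegative. Hence $0\le\varphi\pm\lambda\varphi'+M\lambda^2$ for $0<\lambda\le\lambda_0$, with $M$ and $\lambda_0$ independent of $k$. Taking $\lambda$ proportional to $\sqrt\varphi$ gives
$$|\langle k,d'\rangle|\le C\langle k,d\rangle^{1/2}.\tag{3.1}$$

For $\varepsilon>0$, the map $a=(d+\varepsilon e)^{1/2}$ is differentiable and $2a\circ a'=d'$. At a given point write $a=\sum_i\sigma_ic_i$ in a Jordan frame. The component of $a'$ in the Peirce space $J_{ij}$ is that of $d'$ divided by $\sigma_i+\sigma_j$.

Taking $k=c_i$ in (3.1) gives $|\langle c_i,d'\rangle|\le C\sigma_i$. For $i\ne j$, let $\xi\in J_{ij}$ with $\|\xi\|^2=2$, so that $\xi^2=c_i+c_j$. Then $k_\pm=c_i+c_j\pm\xi$ satisfies $k_\pm^2=2k_\pm$, so $k_\pm\in K$. Moreover $\langle k_\pm,d\rangle\le\sigma_i^2+\sigma_j^2$, and (3.1) gives $|\langle\xi,d'\rangle|\le C(\sigma_i+\sigma_j)$.

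Thus $a'$ is bounded independently of $\varepsilon$. Let $\varepsilon\to0$. □

*Proof of Theorem 3.1.* The map $A^{1/2}$ is locally Lipschitz by Lemma 3.2. Take the base point to be $0$. Let $\kappa$ be the least positive eigenvalue of $A(0)$, or $1$ if $A(0)=0$. Define
$$g_1(\lambda)=\sqrt\lambda,\ \ g_2(\lambda)=0\quad(\lambda>\kappa/4),\qquad g_1(\lambda)=0,\ \ g_2(\lambda)=\lambda\quad(\lambda<\kappa/4).$$
The eigenvalues of $\mathcal L(w)$ are averages of two eigenvalues of $w$, so they avoid $\kappa/4$ when $w$ is near $A(0)$. Hence $G_i(w):=g_i(\mathcal L(w))e$ is analytic there. It is the element obtained by applying $g_i$ to the eigenvalues of $w$, so
$$A^{1/2}=G_1(A)+b^{1/2},\qquad b:=G_2(A).$$
The first term is $C^4$, and it remains to treat $B:=b^{1/2}$.

The map $b$ is $C^4$, takes values in $K$, and vanishes at $0$. Since $K$ is pointed, $b'(0)=0$. Therefore
$$b(th)=t^2d(t,h),\qquad d(t,h):=\int_0^1(1-\lambda)\,b''(\lambda th)[h,h]\,d\lambda.$$
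The map $d$ is $C^2$. It takes values in $K$ for $t$ of either sign, and hence also for $t=0$. By Lemma 3.2, $d^{1/2}$ is Lipschitz on $\{0\le t\le t_0,\ \|h\|=1\}$ for some $t_0>0$.

For $t\ge0$ we have $B(th)=t\,d^{1/2}(t,h)$, so $B$ is directionally differentiable at $0$. If $B$ is differentiable at $th$, where $0<t<t_0$ and $\|h\|=1$, then
$$B(th)-B'(th)\,th=-t^2\,\partial_td^{1/2}(t,h)=O(t^2)$$
uniformly in $h$. The estimate passes to limits and convex combinations of Jacobians, so $B$ is strongly semismooth at $0$. The last assertion is the case $A(x,y)=x^2+y^2$. □

Dividing by a power of the parameter, as above, is a familiar device in the study of roots of smooth families of polynomials [1].

## 4 A Characterization of Symmetric Cones

We now show that no C-function can play the role of $\Phi_{FB}$ on the other homogeneous cones.

**Theorem 4.1.** *For a homogeneous cone $K$ the following are equivalent:*

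*(a) $K$ is linearly isomorphic to a symmetric cone;*

*(b) $K$ has a regular C-function that is strongly semismooth everywhere;*

*(c) $K$ has a regular C-function that is $\rho$-order semismooth everywhere for some $\rho>1/3$.*

*In particular, $\Pi$ is not strongly semismooth when (a) fails.*

The proof uses three lemmas. Write $\mathcal C=\mathcal C(K_{\mathcal M})$. The *tangent cone* $\mathcal C'$ at $\omega_0\in\mathcal C$ consists of all limits of $(\omega_j-\omega_0)/t_j$ with $\omega_j\in\mathcal C$ and $t_j\downarrow0$.

**Lemma 4.2.** *If a regular C-function $\Phi$ satisfies (2.1) at $\omega_0\in\mathcal C$, then $\operatorname{dist}(\omega-\omega_0,\mathcal C')=O(\|\omega-\omega_0\|^{1+\rho})$ for $\omega\in\mathcal C$.*

*Proof.* Put $h=\omega-\omega_0$. By (2.1), $\Phi'(\omega_0;h)=O(\|h\|^{1+\rho})$. Let $\omega_t$ be a point of $\mathcal C$ nearest to $\omega_0+th$. By regularity, $(\omega_t-\omega_0)/t$ has a cluster point as $t\downarrow0$ within distance $c\|\Phi'(\omega_0;h)\|$ of $h$. That point lies in $\mathcal C'$. □

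**Lemma 4.3.** *Let $\alpha,\beta,\gamma$ be a partition of the indices. Every $(\dot u,\dot v)$ in the tangent cone at $(e_\alpha,e_\gamma)$ satisfies $\langle\dot u_{\beta\beta},\dot v_{\beta\beta}\rangle=0$.*

*Proof.* Let $(u,v)\in\mathcal C$ be at distance $\delta$ from $(e_\alpha,e_\gamma)$. Write $v=\pi(Y)$ with $Y\succeq0$, so that $uY=0$. We have
$$\operatorname{tr}u_{\gamma\gamma}+\operatorname{tr}Y_{\alpha\alpha}=-\langle u-e_\alpha,v-e_\gamma\rangle=O(\delta^2),$$
while $\operatorname{tr}u_{\beta\beta}$ and $\operatorname{tr}Y_{\beta\beta}$ are $O(\delta)$. Positive semidefiniteness gives $u_{\beta\gamma}=O(\delta^{3/2})$ and $v_{\alpha\beta}=\pi(Y_{\alpha\beta})=O(\delta^{3/2})$. Now $\operatorname{tr}(e_\beta uY)=0$ yields
$$2\langle u_{\beta\beta},v_{\beta\beta}\rangle=-\langle u_{\alpha\beta},v_{\alpha\beta}\rangle-\langle u_{\beta\gamma},v_{\beta\gamma}\rangle=O(\delta^{5/2}).$$
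Divide by $t_j^2$ along a sequence defining $(\dot u,\dot v)$. □

**Lemma 4.4.** *If $K_{\mathcal M}$ is not linearly isomorphic to a symmetric cone, then there are $i<k<l$ such that*
$$\text{(I)}\ \ n_{lk}>0,\ n_{ki}<n_{li},\qquad\text{or}\qquad\text{(II)}\ \ n_{ki}>0,\ n_{lk}<n_{li}.$$

*Proof.* For $A\in\mathcal V_{lk}$ and $B\in\mathcal V_{ki}$, (V3) gives $(AB|AB)=(A|A)(B|B)$. Hence $n_{li}\ge\max\{n_{ki},n_{lk}\}$ whenever $n_{ki}$ and $n_{lk}$ are both positive.

Suppose that neither (I) nor (II) occurs. Then, whenever two of $n_{ki},n_{lk},n_{li}$ are positive, all three are equal. So the indices split into classes, with $n_{lk}=0$ between different classes and $n_{lk}$ a positive constant within each class. The cone is the product of the cones of these classes, and Theorem 2.2 applies to each factor. □

*Proof of Theorem 4.1.* Conditions (b) and (c) are preserved by the changes of variables $(u,v)\mapsto(gu,g^{-*}v)$. On a symmetric cone, $\|\Phi_{FB}\|$ is bounded above and below by positive multiples of the norm of the natural residual [2]. So $\Phi_{FB}$ is regular, and Theorem 3.1 shows that (a) implies (b). Clearly (b) implies (c).

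Suppose that (a) fails. Take $K=K_{\mathcal M}$ and $i<k<l$ as in Lemma 4.4. Put $\alpha=\{l\}$ and $\gamma=\{i\}$, and let $\beta$ contain all other indices. For $0<t<1$ let $\theta=1-t^{2/3}$. We construct $u\in K_{\mathcal M}$ and $Y\succeq0$ with $uY=0$. Only the block rows and columns $i,k,l$ are displayed; the others are zero.

*Case (I).* Choose unit vectors $C\in\mathcal V_{lk}$ and $B\in\mathcal V_{li}$ with $B\perp C\mathcal V_{ki}$. Set
$$u=\begin{pmatrix}\theta t^2I&0&-\theta tB^T\\0&t^{4/3}I&-tC^T\\-\theta tB&-tC&I\end{pmatrix},\qquad M=\begin{pmatrix}B^T\\t^{2/3}C^T\\tI\end{pmatrix},\qquad Y=\frac{N_i}{N_l}MM^T.$$
The Schur complement of the first two diagonal blocks of $u$ is zero, so $u\succeq0$. Also $uM=0$. The $(k,i)$ block of $\pi(Y)$ vanishes, because $\operatorname{tr}(C^TBD^T)=N_l(B|CD)=0$ for all $D\in\mathcal V_{ki}$.

*Case (II).* Choose unit vectors $C\in\mathcal V_{ki}$ and $B\in\mathcal V_{li}$ with $B\perp\mathcal V_{lk}C$. By (V2), $BC^T$ lies in $\mathcal V_{lk}$. It is also orthogonal to that space, so $BC^T=0$. Set
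$$u=\begin{pmatrix}t^2I&t^{5/3}C^T&tB^T\\t^{5/3}C&t^{4/3}I&0\\tB&0&I\end{pmatrix},\qquad M_1=\begin{pmatrix}B^T\\0\\-tI\end{pmatrix},\qquad M_2=\begin{pmatrix}C^T\\-t^{1/3}I\\0\end{pmatrix},$$
$$Y=\theta\frac{N_i}{N_l}M_1M_1^T+t^{2/3}\frac{N_i}{N_k}M_2M_2^T.$$
The Schur complement of the last two diagonal blocks of $u$ is $t^2(I-B^TB-C^TC)$. It is positive semidefinite, since $B^TB$ and $C^TC$ are orthogonal projections with orthogonal ranges. Also $uM_1=0$ and $uM_2=0$.

In both cases $\omega=(u,v)$, with $v=\pi(Y)$, lies in $\mathcal C$ within distance $O(t)$ of $\omega_0=(e_\alpha,e_\gamma)$. Moreover
$$u_{\beta\beta}=t^{4/3}e_{\{k\}},\qquad v_{\beta\beta}=\frac{N_i}{N_k}\,t^{4/3}e_{\{k\}}.$$
Lemma 4.3 gives $\operatorname{dist}(\omega-\omega_0,\mathcal C')\ge c\,t^{4/3}$ for some $c>0$. By Lemma 4.2, no regular C-function satisfies (2.1) at $\omega_0$ with $\rho>1/3$. So (c) fails. The last assertion follows by considering the natural residual. □

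## 5 Analyticity of the Smoothed Projection

From now on $K$ is any homogeneous cone in $\mathbb E$, and $F$ is any barrier of the form (2.2). We show that the singular behavior found above disappears when the smoothing parameter is at least proportional to the distance from the base point.

**Theorem 5.1.** *Fix $z_0\in\mathbb E$.*

*(i) The function*
$$\Lambda(h,\tau):=\frac{P_\tau(z_0+\tau h)-\Pi(z_0)}{\tau},\qquad\tau>0,$$
*extends to a real analytic function on a neighborhood of $\mathbb E\times[0,\infty)$.*

*(ii) Let $V=\partial_h\Lambda(h,0)$. If $\langle Vk,k-Vk\rangle\le0$, then $\Lambda(h+\lambda k,0)=\Lambda(h,0)+\lambda Vk$ for all real $\lambda$.*

Put $u_0=\Pi(z_0)$ and $v_0=u_0-z_0$. By Lemma 2.3 we may choose the isomorphism $g:\mathcal M\to\mathbb E$ so that
$$u_0=ge_\alpha,\qquad v_0=g^{-*}e_\gamma,$$
with $F$ changed only by a constant. Let $\beta$ be the set of remaining indices. Define three complementary orthogonal projections of $\mathcal M$ by
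$$Q_+X=X_{\alpha\alpha}+X_{\alpha\beta},\qquad Q_0X=X_{\alpha\gamma}+X_{\beta\beta},\qquad Q_-X=X_{\beta\gamma}+X_{\gamma\gamma}.$$

Let $\sigma$ be conjugation by $I-2e_\beta$. It changes the signs of $X_{\alpha\beta}$ and $X_{\beta\gamma}$ and fixes the other four parts. It maps $\mathcal T$ to itself and preserves the diagonal entries $t_l$. So it is an orthogonal automorphism of $K_{\mathcal M}$ that preserves $F$.

For $a\in\operatorname{int}K_{\mathcal M}$, write $a^\sharp:=-\nabla F(a)$ and
$$\Theta(a):=Q_+a+Q_0(a-a^\sharp)+Q_-a^\sharp.$$

**Lemma 5.2.** *The map $\Theta$ is an analytic diffeomorphism onto an open subset of $\mathcal M$, and it commutes with $\sigma$. Its range contains $e_\alpha+w+e_\gamma$ for every $w\in Q_0\mathcal M$.*

*Proof.* If $\Theta(a_1)=\Theta(a_2)$, then
$$\langle a_1-a_2,a_1^\sharp-a_2^\sharp\rangle=\|Q_0(a_1-a_2)\|^2\ge0,$$
and strict convexity of $F$ forces $a_1=a_2$. Likewise, $\Theta'(a)X=0$ implies $-\nabla^2F(a)[X,X]=\|Q_0X\|^2$, so $X=0$. Commutation with $\sigma$ follows from $F\circ\sigma=F$.

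For the last claim, minimize
$$F(a)+\tfrac12\|Q_0a-w\|^2+\langle e_\gamma,a\rangle\quad\text{over }a\in\operatorname{int}K_{\mathcal M}\text{ with }Q_+a=e_\alpha.$$
The point $I$ is feasible. On the feasible set, $\operatorname{tr}a=\operatorname{tr}e_\alpha+\operatorname{tr}a_{\beta\beta}+\langle e_\gamma,a\rangle$. So the last two terms of the objective grow at least linearly in $\operatorname{tr}a$, whereas $F(a)\ge-\nu\log\operatorname{tr}a$. Hence a minimizer exists. Its optimality conditions are $Q_0(a-a^\sharp)=w$ and $Q_-a^\sharp=e_\gamma$. □

**Lemma 5.3.** *There are analytic maps $p(\xi,\tau)$ and $q(\xi,\tau)$, from a neighborhood of $\mathcal M\times\{0\}$ to $\mathcal M$, with the following properties.*

*(a) For $\tau>0$, the points $u=e_\alpha+\tau p$ and $v=e_\gamma+\tau q$ satisfy $u\in\operatorname{int}K_{\mathcal M}$ and $v=-\tau^2\nabla F(u)$.*

*(b) $\xi=Q_+p+Q_0(p-q)+Q_-q$.*

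*(c) At $\tau=0$, the increments $\Delta p,\Delta q$ between any two values of $\xi$ satisfy $\langle\Delta p,\Delta q\rangle\le0$.*

*(d) At $\tau=0$, the derivatives $\dot p,\dot q$ in a direction $\dot\xi$ satisfy $\langle\dot p,\dot q\rangle\le0$. If equality holds, then $p$ and $q$ are affine along the whole line $\xi+\mathbb R\dot\xi$.*

*Proof.* By Lemma 5.2,
$$a(\xi,\varepsilon):=\Theta^{-1}\big(e_\alpha+e_\gamma+Q_0\xi+\varepsilon(\xi_{\alpha\beta}+\xi_{\beta\gamma})+\varepsilon^2(\xi_{\alpha\alpha}+\xi_{\gamma\gamma})\big)$$
is analytic on a neighborhood of $\mathcal M\times\{0\}$. So is $b:=a^\sharp$. Since $\Theta$ commutes with $\sigma$,
$$a(\xi,-\varepsilon)=\sigma a(\xi,\varepsilon),\qquad b(\xi,-\varepsilon)=\sigma b(\xi,\varepsilon).\tag{5.1}$$

For $\varepsilon>0$, let $D=e_\alpha+\varepsilon e_\beta+\varepsilon^2e_\gamma\in\mathcal T$, and put
$$\tau=\varepsilon^2,\qquad u=DaD,\qquad v=\varepsilon^4D^{-1}bD^{-1}.$$
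The invariance of $F$ gives $v=-\tau^2\nabla F(u)$. The definition of $\Theta$ prescribes $Q_+a$ and $Q_-b$. Comparing the six parts, we find $u=e_\alpha+\tau p$ and $v=e_\gamma+\tau q$, where
$$\begin{aligned}p&=Q_+\xi+Q_0a+\varepsilon\,a_{\beta\gamma}+\varepsilon^2a_{\gamma\gamma},\\ q&=Q_-\xi+Q_0b+\varepsilon\,b_{\alpha\beta}+\varepsilon^2b_{\alpha\alpha}.\end{aligned}\tag{5.2}$$

By (5.1), $a_{\beta\gamma}$ and $b_{\alpha\beta}$ are odd in $\varepsilon$, while the other parts of $a$ and $b$ appearing in (5.2) are even. Thus $p$ and $q$ are even analytic functions of $\varepsilon$. They are therefore analytic in $(\xi,\tau)$, also across $\tau=0$. This proves (a). Part (b) follows from (5.2) and $Q_0(a-b)=Q_0\xi$.

At $\tau=0$, both $a$ and $b$ depend only on $Q_0\xi$, and
$$Q_+a=e_\alpha,\qquad Q_-b=e_\gamma,\qquad p=Q_+\xi+Q_0a,\qquad q=Q_-\xi+Q_0b.$$
Consequently
$$\langle\Delta p,\Delta q\rangle=\langle Q_0\Delta a,Q_0\Delta b\rangle=\langle\Delta a,\Delta b\rangle\le0,$$
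which is (c). In the same way, $\langle\dot p,\dot q\rangle=-\nabla^2F(a)[\dot a,\dot a]\le0$. Equality forces $\dot a=\dot b=0$, and hence $Q_0\dot\xi=0$. Then $a$ and $b$ are constant along $\xi+\mathbb R\dot\xi$, which proves (d). □

*Proof of Theorem 5.1.* Put $\hat p=gp$, $\hat q=g^{-*}q$ and $\hat h=\hat p-\hat q$. At $\tau=0$, Lemma 5.3(b) and (c) give
$$\|\Delta\hat h\|^2=\|\Delta\hat p\|^2+\|\Delta\hat q\|^2-2\langle\Delta p,\Delta q\rangle\ge c\|\Delta\xi\|^2$$
for some $c>0$. So $\hat h(\cdot,0)$ is injective, has an invertible derivative, and has an image that is both open and closed. It is thus an analytic diffeomorphism of $\mathcal M$ onto $\mathbb E$.

By the implicit function theorem, near any point $(h_0,0)$ the equation $\hat h(\xi,\tau)=h$ has an analytic solution $\xi(h,\tau)$. For $\tau>0$, the points $u=u_0+\tau\hat p$ and $v=v_0+\tau\hat q$ then satisfy
$$u\in\operatorname{int}K,\qquad v=-\tau^2\nabla F(u),\qquad u-v=z_0+\tau h.$$
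Hence $u=P_\tau(z_0+\tau h)$, that is, $\Lambda(h,\tau)=\hat p(\xi(h,\tau),\tau)$. This extends $\Lambda$ analytically to a ball around each $(h_0,0)$. The extensions agree on overlaps by the identity theorem, and (i) follows.

For (ii), let $\xi=\xi(h,0)$, and let $\dot\xi$ be the direction that $\partial_\xi\hat h(\xi,0)$ maps to $k$. Then $Vk=g\dot p$ and $k-Vk=-g^{-*}\dot q$. The hypothesis therefore says that $\langle\dot p,\dot q\rangle\ge0$. By Lemma 5.3(d), both $\hat p$ and $\hat h$ are affine along $\xi+\mathbb R\dot\xi$, which is the claim. □

To compare this with semismoothness, put $z=z_0+\tau h$ and differentiate the identity $P_\tau(z)=u_0+\tau\Lambda(h,\tau)$. We obtain
$$P_\tau(z)-u_0-\partial_zP_\tau(z)(z-z_0)-\tau\,\partial_\tau P_\tau(z)=-\tau^2\,\partial_\tau\Lambda(h,\tau).$$
By (2.3), with $W=\tau^2\nabla^2F(P_\tau(z))$, this is the same as
$$(I+W)^{-1}(Wu_0+v_0)=\tau^2\,\partial_\tau\Lambda(h,\tau).\tag{5.3}$$
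Thus the smoothed projection obeys the estimate of strong semismoothness in each region $\|z-z_0\|\le C\tau$.

## 6 Convergence of Newton's Method

Let $f$ be of class $C^{m+1}$ with $m\ge1$, and put
$$R_t(x):=x-P_t(x-f(x)).$$
Given a point $x$ that does not solve (1.1), set $\tau=\|R(x)\|$. By (2.3),
$$\partial_xR_\tau(x)=(I+W)^{-1}(W+f'(x)),\qquad W=\tau^2\nabla^2F\big(P_\tau(x-f(x))\big).\tag{6.1}$$
If this matrix is invertible, the equations
$$R_t(x(t))=\frac t\tau R_\tau(x),\qquad x(\tau)=x,$$
define a curve for $t$ near $\tau$. The *step of degree $m$* evaluates its Taylor polynomial at $t=0$:
$$x^+:=\sum_{j=0}^m\frac{(-\tau)^j}{j!}\,x^{(j)}(\tau).\tag{6.2}$$
Each derivative $x^{(j)}(\tau)$, $j\ge1$, solves a linear system with the same matrix (6.1).

For $m=1$, the step satisfies $\partial_xR_\tau(x)(x^+-x)=\tau\,\partial_\tau R_\tau(x)-R_\tau(x)$. Multiply by $I+W$, and use (2.3) together with $x-u=f(x)-v$. The result is exactly the iteration (1.3).

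**Theorem 6.1.** *Let $K$ be a homogeneous cone and let $f$ be of class $C^{m+1}$, $m\ge1$. Let $x^*$ solve (1.1), and suppose that*
$$\|x-x^*\|\le c\|R(x)\|\quad\text{for all }x\text{ near }x^*.\tag{6.3}$$
*Assume one of the following:*

*(A) $\langle\zeta,f'(x^*)\zeta\rangle\ge0$ for all $\zeta\in\mathbb E$;*

*(B) the matrices (6.1) have uniformly bounded inverses for $x\ne x^*$ near $x^*$.*

*Then the step (6.2) is well defined for all $x\neq x^*$ near $x^*$, and*
$$\|x^+-x^*\|=O(\|x-x^*\|^{m+1}).$$
*In particular, the iteration (1.3) converges locally Q-quadratically.*

Condition (A) holds for every monotone $f$. Together with (6.3), it does not imply strong regularity. For example, take $K=\mathbb R^2_+$ and $f(x)=(x_1+x_2,\,x_1+x_2)$. Both conditions hold at $0$, yet the problem for $f-(\varepsilon,\varepsilon)$, $\varepsilon>0$, has a segment of solutions.

Let $\Lambda$ be the function of Theorem 5.1 for $z_0=x^*-f(x^*)$. Then $u_0=x^*$ and $v_0=f(x^*)$. Put $M=f'(x^*)$, and for $t\ge0$ define
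$$H(\eta,t):=\eta-\Lambda\Big(\eta-\int_0^1f'(x^*+\lambda t\eta)\,\eta\,d\lambda,\ t\Big).$$
By Theorem 5.1(i), $H$ is of class $C^m$ up to and including $t=0$. Moreover
$$R_t(x^*+t\eta)=tH(\eta,t)\qquad(t>0).\tag{6.4}$$
Combining (6.3), (6.4) and (2.4), and letting $t\downarrow0$, we get
$$\|\eta\|\le c\big(\|H(\eta,0)\|+\sqrt\nu\big)\quad\text{for all }\eta\in\mathbb E.\tag{6.5}$$

**Lemma 6.2.** *Under (6.3) and (A), the map $I-\partial_h\Lambda(h,0)(I-M)$ is invertible for every $h\in\mathbb E$.*

*Proof.* Put $V=\partial_h\Lambda(h,0)$, and suppose that $\zeta=Vk$ with $k=(I-M)\zeta$. Then
$$\langle Vk,k-Vk\rangle=-\langle\zeta,M\zeta\rangle\le0.$$
Theorem 5.1(ii) gives $\Lambda(h+\lambda k,0)=\Lambda(h,0)+\lambda\zeta$ for all $\lambda$. Since $\Lambda(\cdot,0)$ is nonexpansive,
$$\|H(\lambda\zeta,0)\|=\|\lambda\zeta-\Lambda(\lambda k,0)\|\le\|\Lambda(h,0)\|+\|h\|.$$
The right side does not depend on $\lambda$, so (6.5) forces $\zeta=0$. □

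*Proof of Theorem 6.1.* Write $x=x^*+\tau\eta$, where $\tau=\|R(x)\|$. Then $\|\eta\|\le c$ by (6.3). Also $\tau=O(\|x-x^*\|)$, because $R$ is locally Lipschitz. By (6.4), the matrix (6.1) equals $\partial_\eta H(\eta,\tau)$.

Under (A), Lemma 6.2 shows that
$$\partial_\eta H(\eta,0)=I-\partial_h\Lambda((I-M)\eta,0)(I-M)$$
is invertible for every $\eta$. By compactness, $\partial_\eta H$ has a bounded inverse on $\{\|\eta\|\le c,\ 0\le t\le t_0\}$ for some $t_0>0$. So (A) implies (B), and we may assume (B).

Write the curve defining the step as $x(t)=x^*+t\eta(t)$. By (6.4), $H(\eta(t),t)$ is constant. Differentiate this identity $m$ times at $t=\tau$. The derivatives of $H$ up to order $m$ are bounded on $\{\|\eta\|\le c,\ 0\le t\le1\}$, and $\partial_\eta H(\eta,\tau)^{-1}$ is bounded by (B). Hence $\eta^{(m)}(\tau)$ is bounded independently of $x$.

Finally, $x^{(j)}=t\eta^{(j)}+j\eta^{(j-1)}$ for $j\ge1$, so the sum (6.2) telescopes:
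$$x^+-x^*=\frac{(-1)^m}{m!}\,\tau^{m+1}\eta^{(m)}(\tau)=O(\|x-x^*\|^{m+1}).\qquad\square$$

**Remark 6.3.** For $m=1$, under (6.3) and (A), the point $u$ in (1.3) need not be computed exactly. Any $u\in\operatorname{int}K$ with
$$\|u-x\|+\|f(x)+\tau^2\nabla F(u)\|\le C\tau$$
will do, where $C$ is fixed. Indeed, such a $u$ equals $P_\tau(z_0+\tau h)$ for a bounded $h$. Then (1.3) and (5.3) give
$$\big[I-\partial_h\Lambda(h,\tau)(I-f'(x))\big](x^+-x^*)=-\tau^2\partial_\tau\Lambda(h,\tau)+O(\|x-x^*\|^2),$$
and Lemma 6.2 applies.

We end with two consequences. The first is global convergence under a simple safeguard.

**Corollary 6.4.** *Let $K$ be homogeneous, and let $f$ be monotone, Lipschitz and of class $C^{m+1}$ on $\mathbb E$. Let the solution $x^*$ satisfy (6.3), and let $y_k$ be any sequence converging to $x^*$, such as the extragradient sequence [17]. From any $x_0$, let $x_{k+1}$ be whichever of $x_k^+$ and $y_{k+1}$ has the smaller residual $\|R\|$. Then $x_k$ either reaches $x^*$ or converges to it with Q-order $m+1$.*

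*Proof.* The step is defined at every nonsolution, since $W+f'(x)$ is positive definite. Let $T=f+N_K$, where $N_K$ is the normal cone map. This operator is maximal monotone. Its zero set is convex and contains the isolated point $x^*$, so it equals $\{x^*\}$. Hence $T^{-1}$ is locally bounded near $0$ and has a closed graph [21, Chapter 12].

We have $\|R(x_k)\|\le\|R(y_k)\|\to0$. With $u_k=x_k-R(x_k)$,
$$R(x_k)+f(u_k)-f(x_k)\in T(u_k),$$
and the left side tends to $0$. So $u_k\to x^*$, and hence $x_k\to x^*$. For large $k$, (6.3) and Theorem 6.1 give
$$\|x_{k+1}-x^*\|\le c\|R(x_k^+)\|=O(\|x_k-x^*\|^{m+1}).\qquad\square$$

The second consequence concerns the central path.

**Corollary 6.5.** *Let $K$ be homogeneous, let $f$ be analytic, and assume (6.3) and (A). Then there is a curve $x(\tau)$, analytic at $\tau=0$, with $x(0)=x^*$ and $f(x(\tau))=-\tau^2\nabla F(x(\tau))$ for small $\tau>0$.*

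*Proof.* The map $H(\cdot,0)$ is proper by (6.5) and is a local diffeomorphism by Lemma 6.2. So it has a zero. The implicit function theorem gives an analytic $\eta(\tau)$ with $H(\eta(\tau),\tau)=0$. Take $x(\tau)=x^*+\tau\eta(\tau)$ and use (6.4). □

## 7 Final Remarks

Among homogeneous cones, strongly semismooth regular C-functions exist precisely on the symmetric ones. Quadratic convergence does not have this limitation: at an isolated solution of a smooth monotone problem with an error bound, it holds on every homogeneous cone.

Theorem 6.1 remains true when free variables are appended, as in the optimality conditions of conic programs. On those variables $P_\tau$ is the identity, so Theorem 5.1 persists.

Our rates count iterations. Each iteration also evaluates the residual and a smoothed projection, which in general have no closed form, and the constants in the estimates depend on the solution. Condition (6.3) requires the solution to be isolated. We do not know whether a quadratic rate can be obtained on all homogeneous cones when (6.3) is replaced by an error bound for the distance to a nonisolated solution set.

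## References

[1] D. Alekseevsky, A. Kriegl, M. Losik and P.W. Michor, Choosing roots of polynomials smoothly, *Israel J. Math.* 105 (1998) 203–233.

[2] S. Bi, S. Pan and J.-S. Chen, The same growth of FB and NR symmetric cone complementarity functions, *Optim. Lett.* 6 (2012) 153–162.

[3] Y.-L. Chang, J.-S. Chen and S. Pan, Strong semismoothness of Fischer-Burmeister complementarity function associated with symmetric cones, *J. Nonlinear Convex Anal.* 13 (2012) 799–806.

[4] R. Chen, J. Ma and D. Sun, On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone, arXiv:2509.03977, 2025.

[5] C.B. Chua and L.T.K. Hien, A superlinearly convergent smoothing Newton continuation algorithm for variational inequalities over definable sets, *SIAM J. Optim.* 25 (2015) 1034–1063.

[6] C.B. Chua and Z. Li, A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones, *SIAM J. Optim.* 23 (2013) 745–769.

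[7] J.X. da Cruz Neto, O.P. Ferreira and R.D.C. Monteiro, Asymptotic behavior of the central path for a special class of degenerate SDP problems, *Math. Program.* 103 (2005) 487–514.

[8] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[9] M.I. Freidlin, On the factorization of non-negative definite matrices, *Theory Probab. Appl.* 13 (1968) 354–356.

[10] G. Glaeser, Racine carrée d'une fonction différentiable, *Ann. Inst. Fourier* 13 (1963) 203–210.

[11] M.S. Gowda, R. Sznajder and J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, *Linear Algebra Appl.* 393 (2004) 203–232.

[12] P. Graczyk, H. Ishi and B. Kołodziejek, Wishart laws and variance function on homogeneous cones, arXiv:1802.02352, 2018.

[13] O. Güler and L. Tunçel, Characterization of the barrier parameter of homogeneous convex cones, *Math. Program.* 81 (1998) 55–76.

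[14] H. Ishi, On symplectic representations of normal $j$-algebras and their application to Xu's realizations of Siegel domains, *Differential Geom. Appl.* 24 (2006) 588–612.

[15] L. Kong, L. Tunçel and N. Xiu, Homogeneous cone complementarity problems and $P$ properties, arXiv:0904.1827, 2009.

[16] L. Kong, L. Tunçel and N. Xiu, The Fischer-Burmeister complementarity function on Euclidean Jordan algebras, *Pac. J. Optim.* 6 (2010) 423–440.

[17] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonom. i Mat. Metody* 12 (1976) 747–756.

[18] R.S. Phillips and L. Sarason, Elliptic-parabolic equations of the second order, *J. Math. Mech.* 17 (1968) 891–917.

[19] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Math. Program.* 58 (1993) 353–367.

[20] L. Qi, D. Sun and G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Program.* 87 (2000) 1–35.

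[21] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[22] J. Stoer, M. Wechs and S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems, *Math. Oper. Res.* 23 (1998) 832–862.

[23] D. Sun and J. Sun, Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions, *Math. Program.* 103 (2005) 575–582.

[24] D. Sun and J. Sun, Löwner's operator and spectral functions in Euclidean Jordan algebras, *Math. Oper. Res.* 33 (2008) 421–445.

[25] E.B. Vinberg, The structure of the group of automorphisms of a homogeneous convex cone, *Trans. Moscow Math. Soc.* 13 (1965) 63–93.
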